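\documentclass[12pt]{article}
\usepackage{latexsym}
\usepackage{amssymb}
\usepackage{amsmath}

\newcommand{\proof}{{\noindent \bf Proof. }}
\newtheorem{thm}{Theorem}
\newcommand{\x}{{\bf x}}
\newcommand{\y}{{\bf y}}

\begin{document}
\title{\bf A SHORT PROOF FOR THE ZERO-ERROR CAPACITY OF BINARY CHANNELS WITH MEMORY ONE}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give one short proof for the two triangle theorems of Cohen, Fachini and K\"orner on binary channels with memory of order one. It yields the exact size of an optimal zero-error code at every length, and it also recovers the known capacities of all the other graphs on $\{0,1\}^2$.
\end{abstract}

\section{Introduction}

The zero-error capacity of a channel was defined by Shannon \cite{Sh}, and its study for channels with memory goes back to Ahlswede, Cai and Zhang \cite{AZ}. This note concerns binary channels with memory of order one. Such a channel is given by a simple graph $G$ on $\{0,1\}^2$, whose edges tell which pairs of consecutive inputs cannot be confused at the output. Two words $\x,\y\in\{0,1\}^n$ are {\em distinguishable} if
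$$\{x_ix_{i+1},\,y_iy_{i+1}\}\in E(G)\quad\mbox{for some } i<n,$$
and a {\em code} is a set of pairwise distinguishable words. We write $M(G,n)$ for the maximum size of a code of length $n$. With binary logarithms, the capacity of $G$ is
$$C_M(G)=\limsup_{n\to\infty}\frac1n\log M(G,n).$$

Graphs with one edge were dealt with in \cite{AZ}. The main result of Cohen, Fachini and K\"orner \cite{CFK} is the capacity of the triangles, which takes two different values according to the vertex left out. They also settled the stars. The remaining graphs were treated by Cao, Cai, Guo and Yeung \cite{CCGY}, and stars over arbitrary alphabets and with longer memory by Wu, Cao, Liu and Bai \cite{WCLB}. Thus none of the capacity values below is new; our contribution is the proof.

In \cite{CFK} the two kinds of triangle require separate arguments. Each time a code is built from suitable blocks, checked case by case, counted by a theorem of Shannon, and then matched by a converse. We shall see that it is enough to delete the first letter of the codewords. This gives an exact linear recurrence for the optimum, for both triangles at once, and no outside result is needed.

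The elementary moves we use have been used before. Replacing a word by one that is at least as easy to distinguish is the idea of Shannon's adjacency reducing maps \cite{Sh}, and it underlies the converse for the first triangle in \cite{CFK}. Cao, Chen and Bai \cite[Lemma 4]{CCB} use such replacements, as well as the deletion of useless coordinates, to obtain upper bounds. For channels with feedback, Zhao and Permuter \cite{ZP} compute optimal code sizes by a recursion indexed by the channel state. (For \cite{CCGY} we rely on the account in \cite{CCB}, and have not compared our argument with its text.) The point here is that, applied to the first letter alone, these moves give a closed system of three equalities.

\section{Triangles}

The cases $ab=11$ and $ab=10$ of the following statement are Theorems 1 and 2 of \cite{CFK}. For a bit $c$ we write $\bar c=1-c$.

\begin{thm}\label{thm:triangle}
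Let $G$ be the graph on $\{0,1\}^2$ in which the vertex $ab$ is isolated and the other three vertices form a triangle. Then $C_M(G)=\log(1/t)$, where $t$ is the unique root in $(0,1)$ of
$$t+t^2+t^3=1\quad\mbox{if } a=b,\qquad\qquad t+\frac{t^2}{1-t^2}=1\quad\mbox{if } a\ne b.$$
The two capacities are $0.879\ldots$ and $0.849\ldots$, respectively.
\end{thm}

\proof
Put $m(n)=M(G,n)$, and let $m_c(n)$ be the maximum size of a code of length $n$ all of whose words begin with $c$. These numbers equal $1$ for $n=1$. We claim that for $n\ge2$
\begin{align}
m_a(n)&=m(n-1),\label{e1}\\
m_{\bar a}(n)&=m_0(n-1)+m_1(n-1),\label{e2}\\
m(n)&=m_0(n-1)+m_1(n-1)+m_{\bar b}(n-1).\label{e3}
\end{align}
Call $x_1x_2$ the {\em head} of $\x$ and $x_2\ldots x_n$ its {\em tail}. By definition, two words are distinguishable precisely when their heads are adjacent or their tails are distinguishable.

The heads $a0$ and $a1$ are not adjacent, as one of them is $ab$. So words beginning with $a$ form a code if and only if their tails do. This is (\ref{e1}).

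If the heads are confined to a clique $W$ of $G$, then only words with the same head need to be told apart by their tails. The tails belonging to the head $cd$ begin with $d$, so the largest such code has $\sum_{cd\in W}m_d(n-1)$ words. The clique $\{\bar a0,\bar a1\}$ gives (\ref{e2}). The clique $\{\bar a0,\bar a1,a\bar b\}$ gives (\ref{e3}), since in any code we may change every head $ab$ into $\bar ab$: the tails stay the same, and $ab$ had no neighbour to lose.

The right-hand sides of (\ref{e1})--(\ref{e3}) are sums of values at $n-1$. Hence, by induction, any two positive solutions of the system stay within constant factors of each other, and it suffices to exhibit one. The sequences
\begin{equation}\label{sol}
\mu(n)=t^{-n},\qquad \mu_a(n)=t^{1-n},\qquad \mu_{\bar a}(n)=\frac{t^{2-n}}{1-t}
\end{equation}
satisfy (\ref{e1}) and (\ref{e2}) for every $t\in(0,1)$, while (\ref{e3}) becomes
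$$1=\frac{t^2}{1-t}+\frac{t^3}{1-t}\quad\mbox{if } a=b,\qquad\qquad 1=\frac{t^2}{1-t}+t^2\quad\mbox{if } a\ne b.$$
These are the equations of the theorem, rearranged. Each has exactly one root in $(0,1)$, where its right-hand side increases from $0$ to $\infty$. For this root, $M(G,n)=\Theta(t^{-n})$.

\hfill$\Box$

The proof gives the optimum at every length. The matrix of the system (\ref{e1})--(\ref{e3}) has characteristic polynomial $z^3-z^2-z-1$ if $a=b$, and $z^3-z^2-2z+1$ if $a\neq b$. So, for $n\ge4$,
$$
\begin{array}{lll}
a=b: & m(n)=m(n-1)+m(n-2)+m(n-3), & 1,3,5,9,17,31,\ldots\\[2pt]
a\ne b: & m(n)=m(n-1)+2m(n-2)-m(n-3), & 1,3,4,9,14,28,\ldots
\end{array}
$$
where the listed values start at $n=1$. It also shows why the two triangles differ: the only change is whether the last term of (\ref{e3}) is $m_{\bar a}(n-1)$ or $m_a(n-1)$.

\section{Other graphs}

The proof of the main theorem is complete. We add that the same reasoning applies to every graph on $\{0,1\}^2$, and we keep the notation $m$, $m_c$ for the graph at hand. We start with the stars, that is, with Theorems 3 and 4 of \cite{CFK}.

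\begin{thm}\label{thm:star}
Let $G$ be the star $K_{1,3}$ on $\{0,1\}^2$ with centre $\bar a\bar b$. Then $C_M(G)=\log(1/t)$, where $t$ is the unique root in $(0,1)$ of
$$t+\frac{t^3}{1-t}=1\quad\mbox{if } a=b,\qquad\qquad t+t^2=1\quad\mbox{if } a\ne b.$$
\end{thm}

\proof
Again $a0,a1$ are non-adjacent and $\bar a0,\bar a1$ are adjacent, so (\ref{e1}) and (\ref{e2}) hold. A code has at most $m_{\bar b}(n-1)$ words with head $\bar a\bar b$. It has at most $m(n-1)$ further words, since no two of the other heads are adjacent. Both bounds can be attained together. For the second part, take an optimal code of length $n-1$ and prefix each word with the letter that makes its head $\bar ab$ or $a\bar b$; both are adjacent to the centre. Therefore (\ref{e3}) is replaced by
$$m(n)=m(n-1)+m_{\bar b}(n-1).$$
Substituting (\ref{sol}) gives the stated equations, and we conclude as before.

\hfill$\Box$

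Think of $\{0,1\}^2$ as a square, and call an edge a {\em side} if its endpoints have Hamming distance $1$. Among any three sides two are disjoint. Hence the next statement, whose values are due to \cite{AZ,CFK,CCGY}, covers all graphs but the edgeless one, which has capacity $0$.

\begin{thm}\label{thm:all}
Let $G$ be a graph on $\{0,1\}^2$ with at least one edge.
\begin{itemize}
\item[(i)] If $G$ has no side, then $C_M(G)=1/2$.
\item[(ii)] If $G$ has exactly one side, then $C_M(G)=\log\frac{1+\sqrt5}{2}$.
\item[(iii)] If $G$ has two disjoint sides, then $C_M(G)=1$.
\item[(iv)] If $G$ has exactly two sides and they meet in $\bar a\bar b$, then $C_M(G)$ is given by Theorem~\ref{thm:triangle} when $\{\bar ab,a\bar b\}\in E(G)$, and by Theorem~\ref{thm:star} otherwise.
\end{itemize}
\end{thm}

\proof
The arguments for (\ref{e1}) and (\ref{e2}) show that for any $G$ and $n\ge2$
\begin{equation}\label{e5}
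m_c(n)=\begin{cases}m_0(n-1)+m_1(n-1)&\mbox{if }\{c0,c1\}\in E(G),\\ m(n-1)&\mbox{otherwise.}\end{cases}
\end{equation}
Note also that reading all words and all vertices backwards does not affect $M(G,n)$.

In (i) and (ii) we may therefore assume that every edge joins a vertex ending in $0$ to one ending in $1$. Codewords with the same second letter must then have distinguishable tails, whence $m(n)\le m_0(n-1)+m_1(n-1)$. Taking any edge as the clique $W$ shows that equality holds. Together with (\ref{e5}) this gives, for $n\ge3$, the recurrence $m(n)=2m(n-2)$ in (i) and $m(n)=m(n-1)+m(n-2)$ in (ii).

In (iii) we may assume that $\{00,01\}$ and $\{10,11\}$ are edges. Then (\ref{e5}) gives $m_0(n)=m_1(n)=2^{n-1}$.

In (iv), $G$ differs from the triangle of Theorem~\ref{thm:triangle}, or from the star of Theorem~\ref{thm:star}, at most in the edge $\{ab,\bar a\bar b\}$. Adding this edge to the triangle does not affect the first proof: the heads $a0,a1$ remain non-adjacent, and changing $ab$ into $\bar ab$ still loses no neighbour, since $\bar ab$ is adjacent to $\bar a\bar b$. The second proof never used this edge.

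\hfill$\Box$

We make no claim for larger alphabets or longer memory. Already for binary channels with memory two, the graph on $\{0,1\}^3$ with the single edge $\{001,100\}$ is left undetermined in \cite{CCB}. We do not know whether its optimal code sizes satisfy a finite system of recurrences of the above kind.

\end{document}
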